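# A Staircase for the Spectral Radius of Weighted Barabási–Albert Networks with Growing Degree

Claude

*Autonomous unpublished manuscript*

**Summary.** The semicircle law of Sakumoto and Aida predicts the spectral radius $r$ of the normalized Laplacian matrix by a quantity $\tilde r$ built from the average degree and two moments of the link weight. They test this prediction on Barabási–Albert (BA) networks, and we determine how far it holds there. Our networks have $n$ nodes, $m$ links per new node with $m\to\infty$ and $m=n^{o(1)}$, and independent weights from a fixed bounded law. For constant weights, $r/\tilde r\to1$ if and only if $m\gg\sqrt{\log n}$. For nonconstant weights, there is a sharp threshold at an explicit multiple of $\log n$. If the weights are bounded away from zero, there are infinitely many further transitions: when $m^k\ll\log n\ll m^{k+1}$, $\sqrt m\,r$ converges to an explicit constant $z_k$, and $z_1<z_2<\cdots$.

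## 1. Introduction

In a large social or communication network, an analyst can often estimate a few averages but cannot measure every link weight. Yet the mixing of a random walk on the network is controlled by the spectral radius $r$ of the normalized Laplacian matrix, which depends on all the weights. It is therefore useful to know when averages determine $r$.

Random matrix theory suggests an answer. Chung, Lu and Vu [2] obtained a semicircle law for unweighted networks with given expected degrees, and Chen, Chen and Zhu [3] extended it from a proxy matrix to the normalized Laplacian itself. Sakumoto and Aida [1] introduced a random link weight $W\le1$. Under the degree condition $\omega_{\min}^2\gg\omega_{\rm avg}/\mathbb E W^2$, they derived a semicircle of radius
$$\tilde r=\frac{2}{\sqrt{\omega_{\rm avg}}}\frac{\sqrt{\mathbb E W^2}}{\mathbb E W}.\tag{1}$$
They also identify $\tilde r$ with the limit of $r$. Their moment calculation concerns the eigenvalue density, and they support this identification by experiments on BA networks [4] with randomly cut and weighted links.

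For the adjacency matrix of Erdős–Rényi graphs and for sparse Wigner matrices, outliers appear at degrees of order $\log n$ and are caused by single exceptional rows [6–8]. For BA networks, known results include a constant spectral gap [9], a modularity bound $O(\sqrt{\log m/m})$ [10], a limiting eigenvalue distribution for fixed $m$ [11], and the adjacency spectrum for $m$ proportional to $n$ [12]. We know of no earlier determination of the leading constant of $r$ in the range of growing $m$ considered here.

In this paper, we locate the threshold for (1) on BA networks with $m\to\infty$, $m=n^{o(1)}$ and a fixed bounded weight law. All these networks satisfy the degree condition, so that condition does not suffice for (1) on them. For weights bounded away from zero, we also compute the limit of $r/\tilde r$ between the scales $m\asymp(\log n)^{1/k}$. The extreme eigenvalues then come from rare trees of young nodes, whose attainable depth changes at each of these scales.

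Section 2 describes the model and the random matrix estimate that we use. Section 3 states and proves the theorems. Section 4 evaluates the constants, and Sect. 5 concludes.

## 2. Preliminary

### 2.1 Spectral Graph Theory

Let $A$ be the weighted adjacency matrix of a network $G$. Parallel links add, and a loop contributes twice its weight. Put $d_i=\sum_jA_{ij}$, $D={\rm diag}(d_i)$ and $P=D^{-1/2}AD^{-1/2}$. The normalized Laplacian matrix $N=I-P$ has eigenvalues $0=\lambda_1\le\dots\le\lambda_n$. As in [1], its spectral radius is
$$r=\max_{l\ge2}|1-\lambda_l|.$$
If some $d_i$ is zero, we set $r=1$.

The unit vector $q$ with $q_i=(d_i/\sum_jd_j)^{1/2}$ satisfies $Pq=q$. For a node set $U$, let $\pi(U)=\sum_{i\in U}q_i^2$, and let $P_U$ be the principal submatrix on $U$. By interlacing,
$$r\le\|P-\psi\psi^{\mathsf T}\|\quad\text{for every vector }\psi.\tag{2}$$

### 2.2 Weighted BA Networks

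We use the formulation of Bollobás and Riordan [5]. Take a uniform perfect matching of the *points* $1,\dots,2mn$. Each pair is a link with a left and a right end. Number the links $t=1,\dots,mn$ by their right ends, and cut the line after every $m$-th right end. The resulting segments are the nodes $1,\dots,n$. Each node *owns* the $m$ links whose right ends it contains.

Link $t$ receives an independent weight $w_t$ distributed as $W$. The law of $W$ is fixed. Its support has minimum $a\ge0$ and maximum $1$, and a zero weight represents a cut link. Put $\mu_j=\mathbb EW^j$. Whether or not cut links are counted in the statistics, (1) becomes
$$\tilde r=z_0/\sqrt m,\qquad z_0=\sqrt{2\mu_2}/\mu_1 .$$

**Throughout, $m\to\infty$ and $m=n^{o(1)}$.** We write "whp" for "with probability tending to 1". A sequence is *negligible* if it is $O(m^{-C})$ for every $C$.

The same network has a continuous description, also based on [5]. Let $\Gamma_1<\Gamma_2<\cdots$ be the arrivals of a rate-one Poisson process, and let $X,X_1,X_2,\dots$ be independent and uniform on $(0,1)$. Link $t$ has right end $R_t=\sqrt{\Gamma_t/(mn)}$ and left end $X_tR_t$. After division by $R_{mn+1}$, these are $mn$ independent pairs of uniform points, listed in order. In particular, whp the coordinate of every point $p$ is $p/(2mn)+o(1)$.

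The variables $\chi_i=\Gamma_{mi}-\Gamma_{m(i-1)}$ are independent Gamma$(m)$ variables. Let $n_0=\lceil\sqrt n\rceil$. The event $\mathcal E$ that $|\Gamma_t/t-1|\le n^{-1/5}$ for $m(n_0-1)\le t\le mn+1$ holds whp. Given $\Gamma\in\mathcal E$, the links are independent, and a link $t$ owned by $j$ ends in $i$ with probability
$$p_{ti}=\frac{R_{mi}-R_{m(i-1)}}{R_t}=\bigl(1+O(n^{-1/5})\bigr)\frac{\chi_i}{2m\sqrt{ij}}\qquad(n_0\le i<j).\tag{3}$$
For $i=j$, this expression bounds the probability of a loop.

### 2.3 Random Matrix Theory

Put $\tau=m^{-1/4}$. The following consequence of [6] is of the type used in [7].

**Lemma 1.** Let $H$ be a symmetric $n\times n$ matrix with zero diagonal and independent centered entries above the diagonal. Suppose that $\mathbb EH_{ij}^2\le1/n$ and $|H_{ij}|=O(m^{-1/2})$. With probability $1-O(n^{-4})$,
$$\pm H\preceq(1+O(\tau))\,{\rm diag}\Bigl(1+\sum_jH_{ij}^2\Bigr).$$

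*Proof.* Let $B$ be the nonbacktracking matrix of $H$. By [6, Theorem 2.5], if $|H_{ij}|\le1/b$ with $2\le b\le n^{1/13}$, then $B$ has an eigenvalue of modulus at least $1+\tau$ with probability at most $Cn^{3-cb\log(1+\tau)}$. We take $b\asymp\sqrt m$. By [6, Lemma 4.1], a real $s$ with $|s|>\max|H_{ij}|$ is an eigenvalue of $B$ exactly when
$${\rm diag}\Bigl(1+\sum_j\frac{H_{ij}^2}{s^2-H_{ij}^2}\Bigr)-\Bigl(\frac{sH_{ij}}{s^2-H_{ij}^2}\Bigr)_{ij}$$
is singular. This matrix tends to $I$ as $|s|\to\infty$, so it is positive definite at $s=\pm(1+\tau)$. After multiplication by $1+\tau$, its off-diagonal entries are $\mp H_{ij}+O(|H_{ij}|^3)$. We bound the error matrix by the diagonal matrix of its absolute row sums. ∎

## 3. Spectral Radius of Weighted BA Network $G$

### 3.1 Theorems

For $z\ge z_0$, let $y_0(z)$ be the smaller positive solution of
$$1/y_0+\mu_2y_0/2=z\mu_1.\tag{4}$$
When $a>0$, we continue recursively. Let $z_{k+1}$ be the solution of $y_k(z)=z$, and for $z>z_{k+1}$ put
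$$\frac1{y_{k+1}(z)}=\min_{w\in\{a,1\}}\bigl(zw-w^2y_k(z)\bigr).\tag{5}$$
Lemma 2 below shows that these constants are well defined and increase to $z_\infty:=\sqrt a+1/\sqrt a$.

**Theorem 1.** Let $a>0$, $m\to\infty$ and $m=n^{o(1)}$. If $m^k\ll\log n\ll m^{k+1}$ for a fixed integer $k\ge0$, then in probability
$$\sqrt m\,(1-\lambda_2)\to z_k,\qquad\sqrt m\,(\lambda_n-1)\to z_k,\qquad r/\tilde r\to z_k/z_0 .$$
If $m^k\ll\log n$ for every $k$, the same holds with $z_\infty$ in place of $z_k$.

**Theorem 2.** Let $m\to\infty$ and $m=n^{o(1)}$.

(a) If $W\equiv1$, then $r/\tilde r\to1$ in probability if and only if $m/\sqrt{\log n}\to\infty$.

(b) Let $W$ be nonconstant, with zero weights allowed. With $X$ uniform and independent of $W$, put
$$I_*=-\log\inf_{\theta\ge0}\mathbb E\exp\bigl(\theta(\mu_1W^2X-\mu_2W)\bigr).$$
If $\liminf I_*m/\log n>1$, then $r/\tilde r\to1$ in probability. If $\limsup I_*m/\log n<1$, then $r\ge(1+\delta)\tilde r$ whp for some $\delta>0$.

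**Remark.** In (b), $0<I_*<\infty$, because $\mu_1W^2X-\mu_2W$ has negative mean and is nonnegative with positive probability. Theorem 1 also shows that no other formula in the same three statistics can replace (1). Two laws with equal $\mu_1,\mu_2$ and different $a>0$ have different $z_k$ for all large $k$.

**Lemma 2.** Let $a>0$. Then $z_1=\sqrt{2/(2\mu_1-\mu_2)}$ and $z_0\le z_1<z_2<\cdots\to z_\infty$, with $z_0=z_1$ exactly when $W\equiv1$. For $z>z_k$, we have $y_0<\dots<y_k$ and
$$1/y_{j}+w^2y_{j-1}\le zw\qquad(1\le j\le k,\ a\le w\le1).\tag{6}$$

*Proof.* The function $y_0$ decreases to $0$ from $y_0(z_0)=\sqrt{2/\mu_2}\ge z_0$, with equality exactly when $\mu_1=\mu_2$. Substituting $y_0=z$ in (4) gives $z_1$. Inductively, for $k\ge1$, $y_k$ decreases continuously from $\infty$ to $0$ on $(z_k,\infty)$. So $z_{k+1}$ is unique and exceeds $z_k$.

Concavity in $w$ gives (6). Averaging (6) over $W$ gives $1/y_1\le z\mu_1-\mu_2y_0<1/y_0$, and (5) then gives $y_j<y_{j+1}$.

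For $z=z_\infty$ and $y=a^{-1/2}$,
$$zw-w^2y-1/y=(w-a)(1-w)/\sqrt a\ge0\qquad(a\le w\le1).\tag{7}$$
Averaging shows that $z_\infty>z_0$ and $y_0\le y$. By induction, $y_k\le y<z_\infty$, so all $z_k<z_\infty$. Conversely, if $z>\sup z_k$, then $y_k$ increases to a finite limit $y$ with $z\ge wy+1/(wy)$ for $w=a,1$. Either $y\ge1/\sqrt a$ or $ay\le\sqrt a$, so $z\ge z_\infty$. ∎

### 3.2 Local Structure

We split the hubs so that all degrees are of order $m$. Fix a small $\varepsilon>0$ and put $\Lambda=2\lceil m/\varepsilon\rceil$. A *run* is a set of between $m$ and $\Lambda$ consecutive points. Split each node with more than $\Lambda$ points into runs of length at least $\Lambda/2$. These runs and the unsplit nodes are the *pieces*. The links define a network $G^*$ on the pieces.

For a point $p$, let $x_p=p/(2mn)$, let $p'$ be its partner, and let $w_p$ be the weight of its link. For a run $v$, let $\ell_v$ be its length, $x_v=\max_{p\in v}x_p$ and $d_v=\sum_{p\in v}w_p$. We call $v$ *regular* if the averages over $p\in v$ of
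$$\mathbf 1\{p'<p\},\qquad w_p,\qquad w_p^2x_{p'}$$
are within $\varepsilon$ of $x_v$, $\mu_1$ and $\mu_2/2$, respectively.

An unsplit node has exactly $m$ right ends. A split piece has at most $m$, and it satisfies $m/\ell_v\le\varepsilon$. Hence a regular piece satisfies
$$|m/\ell_v-x_v|\le\varepsilon,\qquad\text{and }x_v\le2\varepsilon\text{ if it is split}.\tag{8}$$

**Lemma 3.** Fix $\varepsilon$ and an integer $s\ge0$.

(a) Whp, every set of $b\le nm^{-6/\varepsilon}$ pieces spans at most $(1+\varepsilon)b$ links.

(b) Whp, every ball of radius $s$ in $G^*$ induces at most one cycle, counting loops and double links.

(c) There is $c>0$ such that, for large $n$ and $1\le h\le\sqrt n$, the expected number of pieces whose ball of radius $s$ contains at least $h$ irregular pieces is at most $ne^{-cmh}$.

*Proof.* Any $e\le mn/2$ prescribed links are present with probability at most $(mn)^{-e}$. For $b<e\le2b$, the probability that some $b$ disjoint runs span $e$ links is therefore at most
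$$\binom{2mn\Lambda}{b}\binom{\Lambda b}{e}\Bigl(\frac{\Lambda b}{mn}\Bigr)^e\le m^{5b}(b/n)^{e-b}.$$
In (a), take $e=\lfloor(1+\varepsilon)b\rfloor+1$. The bound is at most $m^{-b}$, whose sum is $o(1)$. A ball violating (b) contains $b\le4s+1$ pieces spanning $b+1$ links, which has probability $n^{-1+o(1)}$.

In (c), the center and $h$ irregular pieces lie in a rooted tree with $b\le sh+1$ pieces. Specify its shape, its runs and its $b-1$ links. Mark the $h$ irregular runs, each with a failed test and the sign of the deviation. The number of specifications, multiplied by the probability of the links, is at most
$$4^b(2mn\Lambda)^b\Lambda^{2b}7^b(mn)^{1-b}\le n\,m^{4b+1}.$$

Condition on these links, and let $L\ge mh$ be the total length of the marked runs. The sum of the signed deviations over these $L$ points must exceed $\varepsilon L$. Its conditional mean is $O(b+L(b+\Lambda)/(mn))=o(L)$. Expose the weighted links at these points one at a time. By the switching coupling [13], two outcomes of one step have completions that differ in at most two links. The resulting martingale has at most $L$ bounded increments, so Azuma's inequality gives probability at most $e^{-c'\varepsilon^2mh}$. Summing over $b$ proves (c), since $\log m=o(m)$. ∎

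### 3.3 Lower Bound

For $z\ge z_0$, put
$$\Theta_z=zW-y_0(z)W^2X,\qquad I(z,\gamma)=-\log\inf_{\theta\ge0}\mathbb Ee^{\theta(\gamma-\Theta_z)}.$$
By Cramér's theorem, the mean of $m$ copies of $\Theta_z$ is at most $\gamma$ with probability $e^{-(I(z,\gamma)+o(1))m}$ when the rate is finite. Since $\Theta_{z_0}$ is a positive multiple of $\mu_2W-\mu_1W^2X$, we have $I(z_0,0)=I_*$.

**Proposition 4.** Suppose that one of the following holds.

(i) $0<z<z_0$.

(ii) $z>z_0$, and there are $k\ge1$, a real $\gamma_1$, and $\alpha_2,\dots,\alpha_k$ in the support of $W$ such that the numbers $\gamma_j=z\alpha_j-\alpha_j^2/\gamma_{j-1}$ satisfy $\gamma_1,\dots,\gamma_{k-1}>0>\gamma_k$. Moreover, $J=I(z,\gamma_1)$ satisfies $\limsup Jm^k/\log n<1$.

Then whp either some $d_i=0$, or $\min(1-\lambda_2,\lambda_n-1)\ge(z-o(1))/\sqrt m$.

*Proof.* We have $1/\beta+\mu_2\beta/2>z\mu_1$ for all $\beta>0$ in case (i), and for $0<\beta<y_0$ in case (ii). A sufficiently fine grid $0=\beta_0<\dots<\beta_g$ therefore satisfies
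$$z\mu_1-\mu_2\beta_i/2<1/\beta_{i+1}.\tag{9}$$
In case (i), put $k=0$ and choose the grid with $\beta_{g-1}>2z\mu_1/\mu_2$. In case (ii), choose $\beta_g=y_0-\delta$ with $\delta$ small. We choose $\varepsilon$ after the grid.

*Step 1: finding a root.* In case (i), at least $n/2$ nodes are unsplit, and by (3) whp only $o(n)$ have loops. By Lemma 3(c), whp some unsplit loopless node $o$ has no irregular piece within distance $g$.

In case (ii), divide the last $k\lfloor\varepsilon n\rfloor$ nodes into consecutive equal blocks $V_1,\dots,V_k$. Retain only the nodes with $m/2\le\chi_i\le3m/2$. Condition on a $\Gamma\in\mathcal E$ for which at least half of each block is retained, as happens whp. For retained $i$ and links $t$ owned by later nodes, (3) gives $1/(5n)\le p_{ti}\le1/n$.

A *rare tree* is a complete $m$-ary tree of distinct nodes, with its root at level $k$, its leaves at level $1$ and level $j$ in $V_j$, such that:

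1. The links owned by a node of level $j\ge2$ go to its children and have weights within $\varepsilon$ of $\alpha_j$.
2. The links owned by each leaf end outside the tree and satisfy $m^{-1}\sum_t(zw_t-y_0w_t^2X_t)\le\gamma_1$.
3. Every node has at most $(1+3k\varepsilon)m$ points.

For a given root, condition 1 has probability at least $e^{-O(m^{k-1})}$. The inequalities in condition 2 then have probability $e^{-(J+o(1))m^k}\ge n^{-1+c}$ for some $c>0$. This dominates the probability $n^{-1+o(1)}$ that a link owned by a leaf ends inside the tree. The links owned by other nodes hit a given tree node at most $k\varepsilon m$ times on average. So condition 3 has conditional probability $1-o(1)$, by Chernoff's bound. The number $Z$ of rare trees thus satisfies
$$\mathbb EZ\ge ne^{-(J+o(1))m^k}\ge n^{c/2}.$$

A node lies in at most $m^k$ rare trees, by condition 3. Resampling one link destroys a rare tree only if the tree contains its owner or its new end, so it destroys at most $2m^k$ of them. For a given rare tree, the destruction probabilities sum over all links to $O(m^k)$. The Efron–Stein inequality gives ${\rm Var}\,Z=O(m^{2k})\mathbb EZ$. Hence $Z\ge ne^{-(J+1)m^k}$ whp.

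Apply Lemma 3(c) and Markov's inequality with $h$ a large constant multiple of $m^{k-1}$. Whp, the root $o$ of some rare tree has only $O(m^{k-1})$ irregular pieces within distance $k+g$.

*Step 2: pruning.* If the ball of radius $k+g$ about $o$ has a cycle, delete a piece of that cycle other than $o$. By Lemma 3(b), the rest is an induced forest, and each piece loses at most two links. Grow a tree from $o$ in this forest, following owned links for $k$ generations and all further links for $g$ more.

In case (ii), remove each piece of depth $k$ whose subtree contains an irregular piece. Then, moving upward, remove each node that has thereby lost more than $\varepsilon m$ children. These rules select $O(m^{j-1})$ pieces at depth $j\ge1$, so $o$ survives. In both cases, finally remove the split pieces, which have $x_v\le2\varepsilon$ by (8). The component $T$ of $o$ is an induced subtree of $G$. Its nodes of depth at least $k$ are regular.

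*Step 3: elimination.* Suppose that $zD/\sqrt m-A$ is positive definite on $T$. Eliminate nodes from the leaves upward, and write the pivot at $v$ as $\ell_v/(\sqrt m\,Y_v)$. Then
$$0<\frac1{Y_v}=\frac{zd_v}{\ell_v}-\frac1{\ell_v}\sum_{u\text{ child of }v}A_{uv}^2\frac m{\ell_u}Y_u.\tag{10}$$
If $v$ has depth in $[k,k+g)$ and all its children have $Y_u\ge\beta_i$, regularity and (8) bound the right side by $z\mu_1-\mu_2\beta_i/2+O(\varepsilon)$. By (9) and induction, $Y_v\ge\beta_i$ at depth $k+g-i$. In case (i), the right side is then negative at $o$.

In case (ii), the link $t$ of a level-1 node ends at position $X_t+O(\varepsilon)$. Conditions 2 and 3 therefore give $1/Y_v\le\gamma_1+\delta+O(\varepsilon)$ at level 1. Conditions 1 and 3 give, successively, $1/Y_v\le\gamma_j+O(\delta+\varepsilon)$ at level $j$. This is again negative at $o$.

Both cases contradict (10), so $P_T$ has an eigenvalue at least $z/\sqrt m$. Since $T$ is bipartite, the negative of this eigenvalue also occurs. Finally, $\pi(T)=n^{-1+o(1)}$, so the corresponding eigenvectors are test vectors for $P-qq^{\mathsf T}$ that give both bounds. ∎

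### 3.4 Comparison with Independent Links

The next lemma shows that almost all of $G$ obeys the upper bound suggested by (1). We represent its centered adjacency matrix, up to a small error, as a conditional expectation of a matrix with independent entries. Comparison through conditional expectation goes back to Hoeffding [14].

**Lemma 5.** Whp, there are a node set $S$ and a vector $\psi$ such that $\pi(S^c)$ is at most a negligible sequence, $0\le\psi\le2q$ entrywise, and
$$\|(P-\psi\psi^{\mathsf T})_S\|\le(z_0+o(1))/\sqrt m.$$

*Proof.* Put $\omega_i=m\sqrt{n/i}$ and $\phi_i=\sqrt{\omega_i/(2mn)}$, so that $\|\phi\|\le1$.

*Step 1: coupling.* Given $\Gamma$, independently draw variables $K_j$ so that $(\chi_j,K_j)$ has the law of the $m$-th arrival time and the number of arrivals by time $m$ in one Poisson process. The $K_j$ are then independent Poisson$(m)$ variables. Put $\xi_j=\chi_j/m-1$ and $\nu_j=K_j/m-1$. The compensated Poisson process equals $m\nu_j$ at time $m$ and $-m\xi_j$ at time $\chi_j$. Optional stopping gives
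$$\mathbb E(\xi_j+\nu_j)^2=m^{-2}\,\mathbb E|\chi_j-m|\le m^{-3/2}.\tag{11}$$
On $\mathcal E$, let $F=\{i\ge n_0:|\xi_i|,|\nu_i|\le\tau\}$. Otherwise let $F=\emptyset$.

We build a second network in which each node $j\ge n_0$ makes $K_j$ independent trials. A trial produces a link to $i\in[n_0,j)$ with probability $p^0_{ji}=(1-2\tau)/(2\sqrt{ij})$, and otherwise no link. Its weight is an independent copy of $W$. The adjacency matrix $A'$ then has independent compound Poisson entries.

By (3), for $i<j$ in $F$ and $t$ owned by $j$,
$$(1-4\tau)p_{ti}\le p^0_{ji}\le p_{ti}.$$
For $j\in F$, pair the first $m'=\lceil(1-\tau)m\rceil$ trials with a uniformly chosen set of $m'$ links owned by $j$. A trial paired with $t$ proceeds as follows.

- With probability $1-4\tau$, it copies $t$ and its weight, provided that $t$ ends in $F\cap[1,j)$.
- With probability $4\tau$, it chooses $i\in F\cap[1,j)$ with probability $(p^0_{ji}-(1-4\tau)p_{ti})/(4\tau)$ and takes a fresh weight. These probabilities are nonnegative and sum to at most 1.
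- If no link has resulted, it uses the prescribed law conditioned on producing no link to $F$.

Unpaired trials use fresh randomness. Given $\Gamma$ and $K$, all trials are independent and have the prescribed law.

Let $\mathcal G$ be generated by $\Gamma$, $K$ and all $X_t,w_t$. With $c_1=(1-4\tau)m'/m=1-O(\tau)$, we obtain for $i<j$ in $F$
$$\mathbb E[A'_{ij}\mid\mathcal G]=K_j\mu_1p^0_{ji}+c_1\Bigl(A_{ij}-\mu_1\sum_{t\text{ owned by }j}p_{ti}\Bigr).$$
Define $\tilde\phi_i=(1+\xi_i)\phi_i$ and $H_{ij}=\sqrt{2m/\mu_2}\,(A'_{ij}-\mathbb EA'_{ij})/\sqrt{\omega_i\omega_j}$. Substituting (3) yields
$$\sqrt{\frac{\mu_2}{2m}}\,\mathbb E[H_{ij}\mid\mathcal G]=c_1\Bigl(\frac{A_{ij}}{\sqrt{\omega_i\omega_j}}-\mu_1\tilde\phi_i\tilde\phi_j\Bigr)+E_{ij},\tag{12}$$
where
$$E_{ij}=\mu_1\phi_i\phi_j\bigl[(1-2\tau)\nu_j+c_1(1+\xi_i)\xi_j+O(n^{-1/5})\bigr].$$
The bracket is $O(|\xi_j+\nu_j|+\tau|\xi_j|+n^{-1/5})$. By (11), the symmetric matrix $E$ on $F$ has expected squared Frobenius norm $O(m^{-3/2})$. Thus $\|E\|=o(m^{-1/2})$ whp.

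*Step 2: an inequality that survives averaging.* Put
$$\Sigma_i=\frac{2m}{\mu_2}\sum_{\text{links }e=\{i,j\}\text{ of }A'}\frac{w_e^2}{\omega_i\omega_j}.$$
The mean number of links between two nodes is at most $n^{-1/2+o(1)}$, and so is the mean number of nodes multiply linked to a given node. With probability $1-O(n^{-4})$, all these counts are at most 20. On this event, $\sum_jH_{ij}^2\le\Sigma_i+O(1/m)$.

We have $\mathbb EH_{ij}^2\le(1-2\tau)/n$. Setting entries with more than 20 links to zero changes their means by $O(n^{-10})$ and leaves the normalized variances at most $1/n$. Lemma 1 applies to the recentered matrix. Hence
$$\pm H\preceq(1+O(\tau))\,{\rm diag}(1+\Sigma_i)+\Xi I,\tag{13}$$
where $0\le\Xi\le\|H\|_{\rm Frob}$ and $\mathbb P[\Xi\ne0]=O(n^{-4})$. By the Cauchy–Schwarz inequality, $\mathbb E\Xi=o(1)$.

*Step 3: the set $S$.* Let $S$ consist of the loopless nodes $i\in F$ with
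$$\mathbb E[\Sigma_i\mid\mathcal G]\le1+2\tau,\qquad d_i\ge(1-3\tau)\mu_1\omega_i .$$
The variable $\Sigma_i$ is compound Poisson with mean at most 1 and jumps $O(1/m)$. Bernstein's inequality gives $\mathbb E(\Sigma_i-1-\tau)_+\le e^{-c\sqrt m}$. By Jensen's and Markov's inequalities, the first condition fails with negligible probability. For $i\in F$, (3) shows that the conditional mean weight of the links at $i$ is at least $(1-2\tau)\mu_1\omega_i$, so Chernoff's bound handles the second. Together with the Gamma and Poisson tails and the loop bound, this shows that $\mathbb P[\mathcal E,\,i\notin S]$ is negligible, uniformly in $i\ge n_0$.

By (3), $\mathbb E[d_i^2\mathbf 1_{\mathcal E}]=O(\omega_i^2)$ for $i\ge n_0$. On $\mathcal E$, a link owned by $j\ge n_0$ ends below node $n_0$ with probability $O(\sqrt{n_0/j})$. So the nodes below $n_0$ have expected total degree $O(mn^{3/4})$. Also, $\sum_id_i=(2+o(1))\mu_1mn$ whp. The Cauchy–Schwarz and Markov inequalities now show that $\pi(S^c)$ is negligible whp.

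Taking conditional expectations in (13) gives $\|\mathbb E[H\mid\mathcal G]_S\|\le2+o(1)$ whp. Insert this in (12). The omitted diagonal terms are $O(n^{-1/2})$. Conjugating by ${\rm diag}(\sqrt{\omega_i/d_i})$ gives the stated norm bound, with $\psi_i=\sqrt{\mu_1\omega_i/d_i}\,\tilde\phi_i$ on $S$ and $\psi_i=0$ elsewhere. On $S$, we have $\psi_i\le(1+o(1))\phi_i\le(1+o(1))q_i$. ∎

### 3.5 Upper Bound

**Proposition 6.** Whp, $\sqrt m\,r\le z+o(1)$ in each of the following cases.

(A) $a>0$, $\log n\ll m^{k+1}$ and $z>z_k$.

(B) $W$ is nonconstant, $\liminf I_*m/\log n>1$ and $z>z_0$.

(C) $a>0$ and $z=z_\infty$.

*Proof.* The constants in $O(\varepsilon)$ below do not depend on $\varepsilon$.

*Step 1: preparation for (B).* Since $\Theta_z\ge\Theta_{z_0}$, we can fix $\theta,\gamma>0$ such that $J=-\log\mathbb Ee^{\theta(2\gamma-\Theta_z)}$ satisfies $\liminf Jm/\log n>1$. We claim that whp every piece satisfies
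$$\sum_{p\in v}(zw_p-y_0w_p^2x_{p'})\ge\gamma\ell_v.\tag{14}$$
By Lemma 3(a), it suffices to consider runs with at most one internal link. Given the internal links, the other partners are sampled without replacement from outside the run. Their exponential moment is at most that for sampling with replacement [14, Theorem 4], and one sampled position can be coupled to $X$ within $o(1)$. So a given run fails with probability at most $e^{-J(m-2)}$. There are $n^{1+o(1)}$ runs, which proves the claim.

In case (B), put $k=1$ and $y_1=1/\gamma$. Note that $\log n\ll m^2$ there. In all three cases, we now have $d_v\ge c_0\ell_v$ for every piece, with $c_0=a$ or $c_0=\gamma/z$.

*Step 2: levels in (A) and (B).* Let $\mathcal L_1$ be the set of irregular pieces. Let $\mathcal L_{j+1}$ be the set of pieces with at least $\varepsilon m$ points matched into $\mathcal L_j$. We claim that $\mathcal L_{k+1}=\emptyset$ whp.

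Suppose that $v\in\mathcal L_{k+1}$. Put $Q_{k+1}=\{v\}$, and let $Q_j$ be the set of neighbors of $Q_{j+1}$ in $\mathcal L_j$. These sets have size $n^{o(1)}$, and $Q_j\cup Q_{j+1}$ spans at least $\varepsilon m|Q_{j+1}|/2$ links. By Lemma 3(a), $|Q_j|\ge\varepsilon m|Q_{j+1}|/5$. So at least $(\varepsilon m/5)^k$ irregular pieces lie within distance $k$ of $v$. However, Lemma 3(c) shows that whp every such ball contains only $O(\log n/m)=o(m^k)$ of them. This proves the claim.

Let the *level* $\kappa(v)\le k$ be the largest $j$ with $v\in\mathcal L_j$, or 0 if there is none. All but $k\varepsilon m$ points of $v$ are matched to pieces of level at most $\max(\kappa(v)-1,0)$. Put $Y_v=y_{\kappa(v)}$. In case (C), put $Y_v=a^{-1/2}$ for all $v$.

Write $u(p)$ for the piece containing $p'$. Every piece then satisfies
$$\frac{\ell_v}{Y_v}+\sum_{p\in v}w_p^2\,\frac{m}{\ell_{u(p)}}Y_{u(p)}\le zd_v+O(\varepsilon\ell_v).\tag{15}$$
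At level 0, this follows from regularity, (8) and (4). At positive levels in (A), it follows from (6) and $\ell_u\ge m$. At level 1 in (B), it follows from (8) and (14). In (C), it follows from (7) and $\ell_u\ge m$.

*Step 3: small sets.* We use the orientation method for bounding eigenvalues (see [15]). Let $U$ be any node set with $\pi(U)$ below a given negligible sequence. Since $d_v\ge c_0m$, it has at most $nm^{-6/\varepsilon}$ pieces. By Lemma 3(a) and the max-flow min-cut theorem, each link inside $U$ can be assigned fractionally to its ends so that every piece receives at most $1+\varepsilon$ in total.

Let $f$ be supported on $U$, and regard it as a function on pieces. Put $\zeta_v=\sqrt m\,Y_v/\ell_v$. On the fraction of a link $\{u,v\}$ of weight $w$ that is assigned to $v$, use
$$2w|f_uf_v|\le f_v^2/\zeta_v+w^2\zeta_vf_u^2.$$
Summing and applying (15), we get
$$|f^{\mathsf T}Af|\le\sum_vf_v^2\Bigl(\frac{1+\varepsilon}{\zeta_v}+\sum_{p\in v}w_p^2\zeta_{u(p)}\Bigr)\le\frac{z+O(\varepsilon)}{\sqrt m}f^{\mathsf T}Df.$$
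Thus $\|P_U\|\le(z+O(\varepsilon))/\sqrt m$, simultaneously for all such $U$.

*Step 4: localization.* Take $S$ and $\psi$ from Lemma 5. Put $M=P-\psi\psi^{\mathsf T}$, and let $Mf=\lambda f$ with $\|f\|=1$ and $|\lambda|=\|M\|$. By (2), we may assume that $|\lambda|\ge z/\sqrt m$. Then $\|M_S\|\le\vartheta|\lambda|$ for a constant $\vartheta<1$.

Let $\Pi$ be the coordinate projection on $S$, and put $\Phi=\Pi M/\lambda$. Iterating $f=(I-\Pi)f+\Phi f$ gives
$$f=f'+\Phi^sf,\qquad f'=\sum_{j<s}\Phi^j(I-\Pi)f,\qquad\|\Phi^sf\|\le\vartheta^{s-1}.$$
Fix $s$ with $\vartheta^{s-1}\le\varepsilon$. For the norm $\|x\|_*=\sum_iq_i|x_i|$, the relations $Pq=q$ and $0\le\psi\le2q$ give $\|Mx\|_*\le5\|x\|_*$. Hence $\|f'\|_*\le sm^s\sqrt{\pi(S^c)}$.

We now threshold $f'$, as is common in small-set expansion [16]. The set $U=\{i:|f'_i|>\varepsilon q_i\}$ has $\pi(U)\le\|f'\|_*/\varepsilon$, which is negligible. The restriction $f_U$ satisfies $\|f-f_U\|\le2\varepsilon$. Therefore
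$$(1-4\varepsilon)|\lambda|\le|f_U^{\mathsf T}Mf_U|\le\|P_U\|+4\pi(U).$$
Step 3 and (2) finish the proof, since $\varepsilon$ is arbitrary. ∎

### 3.6 Proofs of the Theorems

*Proof of Theorem 1.* The upper bounds are Proposition 6(A) and (C). For the lower bound, assume only that $m^k\ll\log n$. If $z_k=z_0$, use Proposition 4(i).

Otherwise take $z\in(z_{k-1},z_k)$, so that $y_{k-1}(z)>z$. Let $\alpha_j\in\{a,1\}$ minimize $zw-w^2y_{j-1}$. Take $\gamma_1$ slightly above ${\rm ess\,inf}\,\Theta_z=z\alpha_1-\alpha_1^2y_0$. Then $I(z,\gamma_1)<\infty$, $\gamma_j$ is close to $1/y_j$ for $j<k$, and $\gamma_k<0$. Proposition 4(ii) applies, and we let $z\uparrow z_k$. The last assertion follows from $z_k\to z_\infty$. ∎

*Proof of Theorem 2.* The assertions of convergence follow from Proposition 4(i) and Proposition 6. For (a) we use case (A) with $k=1$ and $z_1=z_0$, and for (b) we use case (B).

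For necessity in (a), pass to a subsequence with $m^2\le C\log n$. Take $\gamma_1=z-(\frac12+\delta)y_0(z)$. Then $I(z,\gamma_1)$ is the rate for a mean of uniform variables to exceed $\frac12+\delta$. It does not depend on $z$, and it is below $1/C$ for small $\delta>0$. As $z\downarrow\sqrt2$,
$$\gamma_1\to\frac{1-2\delta}{\sqrt2}>0,\qquad\gamma_2=z-\frac1{\gamma_1}\to\sqrt2-\frac{\sqrt2}{1-2\delta}<0.$$
So Proposition 4(ii) applies with $k=2$ and some $z>z_0$.

For failure in (b), first suppose that $\mu_2<\mu_1$. Then ${\rm ess\,inf}\,\Theta_{z_0}<0$, so the convex function $I(z_0,\cdot)$ is finite and continuous near 0. Also, $\Theta_z\to\Theta_{z_0}$ uniformly as $z\downarrow z_0$. Hence Proposition 4(ii) applies with $k=1$, $z$ slightly above $z_0$ and $\gamma_1$ slightly below 0.

If $\mu_2=\mu_1$, then $W\in\{0,1\}$ and $e^{-I_*}=\mathbb P[W=0]$. Whp, one of the last $\lfloor n/m^2\rfloor$ nodes owns only links of weight zero. The first such node is determined by the weights alone. By (3), it receives a link from a later node with probability $o(1)$. So $r=1$ whp. ∎

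## 4. Numerical Example

The table gives the limit $z_k/z_0$ of $r/\tilde r$ for two weight laws. The entries are evaluations of (4) and (5), not simulations.

| Weight law | $k=0$ | $k=1$ | $k=2$ | $k=3$ | $k=\infty$ |
|---|---|---|---|---|---|
| $W\equiv1$ | 1 | 1 | 1.099 | 1.191 | 1.414 |
| $W$ uniform on $\{1/2,1\}$ | 1 | 1.014 | 1.142 | 1.272 | 1.423 |

In the first row, $z_2^2=1+\sqrt2$, and the first step has height zero. The youngest nodes have half the average degree, so a star of young nodes at most doubles the squared norm of a row of $P$. This is exactly the critical factor found in [7, 8], and a second generation is needed to produce an outlier.

In the second row, $I_*\approx1.23$, so the threshold for (1) is $m\approx0.81\log n$. If links of equal weight are instead cut independently with probability $1/2$, the threshold is $m=\log_2n$. The default experiment of [1] has $m=20$ and $n=1000$, with half the links cut. Its unweighted version thus lies above this asymptotic threshold, in line with the agreement reported there.

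## 5. Conclusion and Future Work

For BA networks with $m\to\infty$, $m=n^{o(1)}$ and a fixed bounded weight law, we have found where the semicircle radius begins to predict the spectral radius. The threshold has order $\sqrt{\log n}$ for constant weights and equals $\log n/I_*$ otherwise. For weights bounded away from zero, the limits below the threshold form an infinite staircase that also depends on the extreme weights.

We have not determined the limit of $r/\tilde r$ inside the windows $m^k\asymp\log n$, beyond what Theorem 2 gives. Our theorems also do not cover unbounded laws, such as the Pareto weights used in [1]. Both are natural next questions.
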